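\documentclass[11pt]{article}
\usepackage{amsfonts,amssymb,amsmath}
\newtheorem{theorem}{Theorem}[section]
\numberwithin{equation}{section}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\textbf{#1.}}{\ \rule{0.5em}{0.5em}}
\newcommand{\re}{\operatorname{Re}}

\begin{document}
\title{Exponential Stability of Infinite Dimensional Coupled Chains: Triple Resonance and a Sharp Logarithmic Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mei proved that two exponentially stable $C_0$-semigroups, joined in cascade by admissible observation and control operators, form an exponentially stable $C_0$-semigroup. We study how far this extends to chains of $n$ subsystems on Hilbert spaces, with couplings defined by the $\Lambda$-extension. It fails for every $n\ge3$: initial data of frequency $r$ can be amplified by a factor of order $(\log r)^{n-2}$, and by no more. For contraction semigroups it remains true if no three subsystems resonate at the same frequencies, and in particular if all but two are analytic. For contraction semigroups and finite dimensional signals, the amplification is bounded by an explicit product of logarithms of resolvent norms. These two results are the best possible in terms of the size of those norms. Finally, an exponentially stable contraction semigroup can stand at an end of every such chain of length three if and only if it is analytic, and analyticity without contractivity does not suffice.
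\end{abstract}

\section{Introduction and definitions}

Observer based feedback often produces a closed loop in which each subsystem drives another one and receives nothing back. With $n\ge2$ subsystems, such a chain reads
\begin{align}\label{chain}
\left\{\begin{array}{ll}
\dot x_j(t)=A_jx_j(t)+B_jC_{j+1}x_{j+1}(t),& 1\le j<n,\\
\dot x_n(t)=A_nx_n(t).
\end{array}\right.
\end{align}
Here $A_j$ generates an exponentially stable $C_0$-semigroup on $X_j$, the operator $C_j$ maps $D(A_j)$ to a signal space $U$, and $B_j$ maps $U$ to the extrapolation space $X_{j,-1}$. All our spaces are nonzero complex Hilbert spaces.

For $n=2$, Mei \cite[Theorem 2.1]{Mei} showed, even on Banach spaces, that admissibility of $B_1$ and $C_2$ is enough for (\ref{chain}) to be governed by an exponentially stable $C_0$-semigroup. This replaced Riesz basis and multiplier arguments for several string and beam equations. Longer chains can be treated by the theory of well-posed linear systems \cite{Staffans,Weiss} or by the perturbation theorem of \cite{ABE}; see also the recent cascade theorem \cite[Theorem 2.4]{DLM}. These methods require a bounded input-output map for each interior subsystem. That is an additional hypothesis, which does not follow from admissibility (see \cite{CW,Staffans}).

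Our aim is to find out what can be obtained without this hypothesis. The answer depends on the frequencies $\omega$ at which $|\omega|\|R(i\omega,A_j)\|$ is large, where we say that subsystem $j$ resonates. In Section 2 we show that a chain loses at most $n-2$ logarithms of regularity (Theorem \ref{general}), and that $n$ identical transport equations can lose all of them (Example \ref{transport}). For contraction semigroups nothing is lost unless three subsystems resonate together (Theorem \ref{upper}). Theorem \ref{lower} gives the matching lower bound for any prescribed resolvent norms, and Theorem \ref{analytic} identifies the contraction semigroups that can always be attached to an end of a cascade of two.

Several tools are borrowed. The bounded mean oscillation of transfer functions is a form of the Nehari--Fefferman theory of Hankel operators (see \cite{Garnett}). Square function estimates were applied to admissibility by Le Merdy \cite{LeMerdy}. Using the dissipation of a contraction as an output comes from model theory \cite{SzNF}. Counterexamples built from conditional bases appear in \cite{BC} and, for observation operators, in \cite{JZ}. We close the section with the definitions.

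\begin{definition}\rm
(i) Let $A$ generate a $C_0$-semigroup on $X$. An operator $C\in L(D(A),U)$ is \emph{admissible} if $\int_0^1\|Ce^{At}x\|^2dt\le c\|x\|^2$ on $D(A)$. An operator $B\in L(U,X_{-1})$ is \emph{admissible} if $\int_0^1e^{A(1-t)}Bu(t)dt\in X$ for all $u\in L^2(0,1;U)$. We put $C_\Lambda x=\lim_{\lambda\to+\infty}C\lambda R(\lambda,A)x$ whenever the limit exists.

(ii) Write $R_j(s)=R(s,A_j)$. System (\ref{chain}) is an \emph{admissible chain} if all $e^{A_jt}$ are exponentially stable, all $B_j$ and $C_j$ are admissible, and $R_j(0)B_jU\subset D(C_{j,\Lambda})$ for $1<j<n$. The last condition gives a meaning to the couplings and to the transfer functions
$$G_j(s)=C_{j,\Lambda}R_j(s)B_j\in L(U),\qquad s\in\rho(A_j).$$
The chain is \emph{dissipative} if, moreover, all $e^{A_jt}$ are contraction semigroups.

(iii) The system operator on $X_1\times\dots\times X_n$ is given by $(\mathfrak Ax)_j=A_jx_j+B_jC_{j+1,\Lambda}x_{j+1}$ for $j<n$ and $(\mathfrak Ax)_n=A_nx_n$. Its domain consists of all $x$ for which each $(\mathfrak Ax)_j$ is defined and belongs to $X_j$.
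\end{definition}

\begin{definition}\rm
(i) With logarithms to base $2$, set
$$m_j(\omega)=\max\{2,|\omega|\|R_j(i\omega)\|\},$$
$$L_{jk}(\omega)=\prod_{j<l<k}\log\min\{m_j(\omega),m_l(\omega),m_k(\omega)\},\qquad L=\max_{j<k}L_{jk}.$$
There is \emph{no triple resonance} if $L$ is bounded on $\mathbb R$, that is, if $\min\{m_j,m_l,m_k\}$ is bounded whenever $j<l<k$. Recall that $m_j$ is bounded exactly when $e^{A_jt}$ is analytic \cite[Section 3.7]{ABHN}.

(ii) For $x\in\mathcal D=D(A_1)\times\dots\times D(A_n)$, the \emph{solution} $S(\cdot)x$ is the bounded continuous function with Laplace transform $R(s,\mathfrak A)x$. The \emph{amplification} at frequency $r\ge2$ is
$$\Gamma(r)=\sup\{\|S(t)x\|:\ t\ge0,\ x\in\mathcal D,\ \|x\|\le1,\ \max_j\|A_jx_j\|\le r\}.$$

(iii) A \emph{gauge} is a nondecreasing function $\varphi:[0,\infty)\to[1,\infty)$ such that $\varphi(\lambda r)\le c\lambda^{1/4}\varphi(r)$ for $\lambda\ge1$, $r\ge0$. Examples are $\log^\alpha(2+r)$, $\alpha\ge0$.
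\end{definition}

\section{Main Results}

We prove the upper bounds first, then the lower bounds, and finish with examples. The sign $\lesssim$ hides a constant that depends only on the chain and the gauge. For a function $F$ of a complex variable, $\|F\|_{L^2(I)}$ denotes the norm of $\omega\mapsto F(i\omega)$ on $I\subset\mathbb R$.

We use the following standard facts for exponentially stable $e^{At}$ \cite[Chapter 4]{TW}. The operator $B$ is admissible if and only if $B^*$ is an admissible observation operator for $e^{A^*t}$. Let $B$ and $C$ be admissible. The map $y\mapsto Ce^{A\cdot}y$ extends boundedly from $X$ to $L^2(0,\infty;U)$, and the output has Laplace transform $CR(s,A)y$. For $u\in L^2(0,\infty;U)$, the function $\int_0^te^{A(t-\tau)}Bu(\tau)d\tau$ is bounded and continuous in $X$. Finally,
\begin{align}\label{adm}
\|CR(s,A)\|+\|R(s,A)B\|\lesssim(1+\re s)^{-1/2},\qquad \re s\ge0.
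\end{align}

\begin{theorem}\label{general}
For every admissible chain, the solution $S(\cdot)x$ exists for all $x\in\mathcal D$, and $\Gamma(r)\lesssim(\log r)^{n-2}$. The operator $\mathfrak A$ generates a $C_0$-semigroup if and only if $\Gamma$ is bounded, and this semigroup is then exponentially stable.
\end{theorem}
\begin{proof}
Fix an interior index and omit it. The resolvent identity gives
\begin{align}\label{diff}
G(s)-G(z)=(z-s)CR(s)R(z)B,\qquad s,z\in\rho(A).
\end{align}
Taking $z=0$, we see that $G(s)\to0$ strongly as $s\to+\infty$. Hence $G$ is bounded on $[0,\infty)$. By (\ref{adm}), $\|G'(s)\|\lesssim(1+\re s)^{-1}$. Integrating from the point $\sigma+|\omega|$, first vertically and then horizontally, we obtain
\begin{align}\label{logbound}
\|G(\sigma+i\omega)\|\lesssim\log\Big(2+\frac{|\omega|}{1+\sigma}\Big),\qquad\sigma\ge0.
\end{align}

For $\re s\ge0$, back substitution shows that $s\in\rho(\mathfrak A)$. The resolvent is upper triangular, with diagonal entries $R_j(s)$ and
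\begin{align}\label{res}
R(s,\mathfrak A)_{jk}=R_j(s)B_jH(s)C_kR_k(s),\qquad H=G_{j+1}\cdots G_{k-1},\quad j<k.
\end{align}
Fix $j<k$, a unit vector $v\in X_j$, and $y\in D(A_k)$ with $\|y\|\le1$ and $\|A_ky\|\le r$. Put
$$f(s)=C_kR_k(s)y,\qquad g(s)=B_j^*R(s,A_j^*)v.$$
Both functions have $L^2(\mathbb R)$ norm $\lesssim1$, and
\begin{align}\label{tail}
f(s)=s^{-1}\big(C_ky+C_kR_k(s)A_ky\big),\qquad\|C_ky\|\le2r\|C_kR_k(r)\|\lesssim r^{1/2}.
\end{align}
By (\ref{logbound}) and (\ref{tail}), $Hf$ belongs to the Hardy space $H^2$ of the right half-plane. It is therefore the Laplace transform of some $u\in L^2(0,\infty;U)$. The function $S_{jk}(t)y=\int_0^te^{A_j(t-\tau)}B_ju(\tau)d\tau$ has Laplace transform $R(s,\mathfrak A)_{jk}y$. Thus solutions exist.

Let $I_0=[-2,2]$ and $I_p=\{2^p<|\omega|\le2^{p+1}\}$ for $p\ge1$. Duality and Parseval's identity yield
$$2\pi|\langle S_{jk}(t)y,v\rangle|\le\sum_{p\ge0}E_p,\qquad E_p=\int_{I_p}|\langle H(i\omega)f(i\omega),g(-i\omega)\rangle|\,d\omega.$$
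Suppose that nonnegative numbers $a_p,b_p$ and a gauge $\varphi$ satisfy
\begin{gather}
\sum_p(a_p^2+b_p^2)\lesssim1,\qquad a_p\lesssim(2^{-p}r)^{1/2}\ \mbox{ if }2^p\ge r,\label{ab}\\
E_p\lesssim\varphi(2^{p+1})a_pb_p.\label{goal}
\end{gather}
Then
$$\sum_pE_p\lesssim\varphi(r)\Big(\sum_{2^p<r}a_pb_p+\sum_{2^p\ge r}(2^{-p}r)^{1/4}\Big)\lesssim\varphi(r).$$
So (\ref{ab}) and (\ref{goal}), for all $j,k,y,v$, imply $\Gamma\lesssim\varphi$. By (\ref{logbound}) and (\ref{tail}), they hold with $a_p=\|f\|_{L^2(I_p)}$, $b_p=\|g\|_{L^2(I_p)}$ and $\varphi(r)=\log^{n-2}(2+r)$.

If $\Gamma$ is bounded, $S$ extends by density to a bounded strongly continuous family whose Laplace transform is $R(s,\mathfrak A)$. Such a family is a $C_0$-semigroup with generator $\mathfrak A$ \cite[Theorem 3.1.7]{ABHN}. Conversely, let $\mathfrak A$ be a generator. By uniqueness of Laplace transforms, $e^{\mathfrak At}$ extends $S(t)$ and is triangular with diagonal entries $e^{A_jt}$. Its spectral radius is thus less than $1$ for $t>0$. Hence it is exponentially stable and $\Gamma$ is bounded.
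\end{proof}

\begin{theorem}\label{upper}
Let the chain be dissipative.

(i) If there is no triple resonance, then $\mathfrak A$ generates an exponentially stable $C_0$-semigroup. This holds in particular if all but two of the $e^{A_jt}$ are analytic.

(ii) If $\dim U<\infty$ and $L(\omega)\lesssim\varphi(|\omega|)$ for a gauge $\varphi$, then $\Gamma(r)\lesssim\varphi(r)$.
\end{theorem}
\begin{proof}
We keep the preceding notation and verify (\ref{ab}) and (\ref{goal}) for larger numbers $a_p,b_p$.

\emph{Step 1: the two ends.} Write $A,C,R$ for $A_k,C_k,R_k$. With $\lambda=2^p$, define
$$a_p=\|f\|_{L^2(I_p)}+\lambda^{1/2}\|f(\lambda)\|+\lambda^{3/2}\|f'(\lambda)\|+\|\lambda AR(\lambda)^2y\|,$$
and define $b_p$ in the same way from $g,A_j^*,v$.

The first term is square summable. For the next two, let $\hat\eta$ be the Laplace transform of $\eta(t)=\|Ce^{At}y\|$. Then $\|f(\lambda)\|+\lambda\|f'(\lambda)\|\le2\hat\eta(\lambda/2)$. Since $\hat\eta$ decreases and the Laplace transform is bounded on $L^2(0,\infty)$,
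$$\sum_p2^p\hat\eta(2^{p-1})^2\le4\int_0^\infty\hat\eta(\lambda)^2d\lambda\lesssim1.$$
For the last term, recall that a contraction semigroup is the compression of a unitary group \cite{SzNF}. So $\lambda AR(\lambda)^2=\lambda^2R(\lambda)^2-\lambda R(\lambda)$ is the compression of the same function of a skew-adjoint operator. The spectral theorem gives
$$\sum_p\|2^pAR(2^p)^2y\|^2\le\sup_{\xi\in\mathbb R}\sum_p\frac{4^p\xi^2}{(4^p+\xi^2)^2}<\infty.$$
If $\lambda\ge r$, then (\ref{tail}) gives $\|f(s)\|\lesssim r^{1/2}/\lambda$ for $|s-\lambda|\le\lambda/2$, and $\|\lambda R(\lambda)^2Ay\|\le r/\lambda$. Together with Cauchy's estimate, this proves (\ref{ab}).

Now let $s\in\rho(A)$ and $\lambda/2\le|s|\le4\lambda$. Partial fractions give
$$R(s)=R(\lambda)+\frac{\lambda(\lambda-s)}{s}R(\lambda)^2+\frac{(\lambda-s)^2}{s}R(s)AR(\lambda)^2,$$
while (\ref{adm}) and the resolvent identity give
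\begin{align}\label{CR}
\|CR(s)\|\lesssim\lambda^{-1/2}(1+\lambda\|R(s)\|).
\end{align}
Consequently
\begin{align}\label{point}
\|f(s)\|\lesssim2^{-p/2}a_p\big(1+2^p\|R_k(s)\|\big).
\end{align}
The same estimate holds for $g$, with $b_p$ and $A_j^*$.

\emph{Step 2: the interior subsystems.} Let $j<l<k$, $u\in U$, $h>0$ and $z=h+i\omega_0$. We use (\ref{diff}) and apply the admissibility of $C_l$ to the vector $R_l(z)B_lu$. This gives
\begin{align}\label{bmo}
\int_{\omega_0-h}^{\omega_0+h}\|(G_l(i\omega)-G_l(z))u\|^2d\omega\lesssim h^2\|R_l(z)B_lu\|^2\lesssim h\|u\|^2.
\end{align}
Since $G_l$ is bounded on $[0,\infty)$, the choice $\omega_0=0$ yields
\begin{align}\label{mean}
\|G_lu\|_{L^2(-h,h)}\lesssim h^{1/2}\|u\|.
\end{align}
Also, (\ref{diff}) with $z=2^p$ and (\ref{CR}) for subsystem $l$ show that
\begin{align}\label{Gs}
\|G_l(s)\|\lesssim1+2^p\|R_l(s)\|,\qquad s\in\rho(A_l),\quad 2^{p-1}\le|s|\le2^{p+2}.
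\end{align}
The function $G_l(\bar s)^*$ is bounded on $[0,\infty)$ and satisfies (\ref{diff}) for the adjoint system, so it obeys the corresponding estimates. For $p=0$, (\ref{goal}) follows from (\ref{logbound}). From now on let $p\ge1$.

\emph{Step 3: proof of (i).} Choose $M\ge2$ so that at each frequency at most two of the $m_l$ exceed $M$. Put $h=2^p/(2M)$ and divide $I_p$ into $O(M)$ intervals $J$ of length at most $h$. Let $\omega_J$ be the centre of $J$, and call an index $l$ \emph{quiet} if $m_l(\omega_J)\le M$.

For quiet $l$, the Neumann series gives $\|R_l(s)\|\le1/h$ on the disc $\Delta=\{|s-i\omega_J|\le h\}$. By (\ref{Gs}), a quiet interior index has $\|G_l\|\lesssim1$ on $\Delta$. By (\ref{point}), $\|f\|\lesssim2^{-p/2}a_p$ on $\Delta$ if $k$ is quiet.

Let $F$ be a $U$-valued function holomorphic near $\Delta$, and write $F(s)=\sum_dF_d((s-i\omega_J)/h)^d$. Then $\|F_d\|\le\sup_\Delta\|F\|$. So (\ref{mean}) gives, for every interior $l$, quiet or not,
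\begin{align}\label{taylor}
\|G_lF\|_{L^2(J)}\le\sum_{d\ge0}2^{-d}\|G_lF_d\|_{L^2(J)}\lesssim2^{p/2}\sup_\Delta\|F\|.
\end{align}

Choose $q$ with $j\le q<k$ such that each of $\{j,\dots,q\}$ and $\{q+1,\dots,k\}$ contains at most one index that is not quiet. We claim that
$$\|G_{q+1}\cdots G_{k-1}f\|_{L^2(J)}\lesssim a_p.$$
This is clear if $q+1,\dots,k-1$ are all quiet. Otherwise exactly one of them, say $l$, is not quiet, and $k$ is quiet. The claim then follows from (\ref{taylor}) with $F=G_{l+1}\cdots G_{k-1}f$. The same argument for the adjoints bounds the $L^2(J)$ norm of $G_q(i\omega)^*\cdots G_{j+1}(i\omega)^*g(-i\omega)$ by a multiple of $b_p$. The Cauchy--Schwarz inequality and summation over $J$ give $E_p\lesssim a_pb_p$. Hence $\Gamma$ is bounded, and Theorem \ref{general} applies.

\emph{Step 4: proof of (ii).} Put $\sigma=1/\|R_l(i\omega)\|$ and $z=\sigma+i\omega$. The resolvent identity gives $\|C_lR_l(i\omega)\|\le2\|C_lR_l(z)\|$. Thus $\|G_l(i\omega)-G_l(z)\|\lesssim1$ by (\ref{diff}) and (\ref{adm}), and (\ref{logbound}) yields
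\begin{align}\label{logm}
\|G_l(i\omega)\|\lesssim\log m_l(\omega).
\end{align}
By (\ref{bmo}), the finitely many matrix entries of the $G_l(i\omega)$ have bounded mean oscillation. By (\ref{mean}), their means over the intervals $(-h,h)$ are bounded. The John--Nirenberg inequality \cite[Chapter VI]{Garnett} states that a function $\phi$ of bounded mean oscillation satisfies $\int_Ie^{c|\phi-\phi_I|}\le c'|I|$ on all intervals $I$, where $\phi_I$ is the mean and $c,c'>0$ do not depend on $I$. Therefore, for some $\varepsilon>0$,
$$\int_{I_p}\Theta^4\,d\omega\lesssim2^p,\qquad\Theta(\omega)=\exp\Big(\varepsilon\sum_{j<l<k}\|G_l(i\omega)\|\Big).$$

Split $I_p$ into two parts. Where $\Theta\le\min\{m_j,m_k\}$, we have $\|G_l\|\lesssim\log\min\{m_j,m_l,m_k\}$ in view of (\ref{logm}). There $\|H\|\lesssim L_{jk}\lesssim\varphi(2^{p+1})$, so this part contributes $\lesssim\varphi(2^{p+1})a_pb_p$ to $E_p$.

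On the other part, $m_j<\Theta$ or $m_k<\Theta$. Since $\|H\|\lesssim\Theta$, estimate (\ref{point}) for $g$ or for $f$ bounds the integrand by a multiple of
$$2^{-p/2}\Theta(\omega)^2\big(a_p\|g(-i\omega)\|+b_p\|f(i\omega)\|\big).$$
By the Cauchy--Schwarz inequality its integral is $\lesssim a_pb_p$. This proves (\ref{goal}).
\end{proof}

\medskip
Neither part of Theorem \ref{upper} can be improved in terms of the size of the resolvents, whatever that size is.

\begin{theorem}\label{lower}
Let $A_1,\dots,A_n$ generate exponentially stable contraction semigroups, and let $\varphi$ be a gauge such that $L(\omega)/\varphi(|\omega|)$ is unbounded. Then there is a dissipative chain with $U=\mathbb C$ whose generators $\widetilde A_j$ satisfy
\begin{align}\label{same}
\|R(i\omega,A_j)\|\le\|R(i\omega,\widetilde A_j)\|\le3\|R(i\omega,A_j)\|,\qquad\omega\in\mathbb R,
\end{align}
and for which $\Gamma/\varphi$ is unbounded. In particular, its system operator is not a generator.
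\end{theorem}
\begin{proof}
\emph{Step 1: ladder systems.} Take real numbers $\omega_\nu$ with $|\omega_{\nu+1}|\ge2|\omega_\nu|$, integers $P_\nu\ge0$ with $\inf_\nu2^{-P_\nu}|\omega_\nu|>0$, and real numbers $\varepsilon_\nu\to0$. Put
$$\sigma_{\nu p}=2^{-p}|\omega_\nu|\quad(0\le p\le P_\nu),\qquad\gamma_\nu(s)=\sum_{p=0}^{P_\nu}\frac{\sigma_{\nu p}}{s+\sigma_{\nu p}-i\omega_\nu}.$$
Assume that $\sum\varepsilon_\nu\gamma_\nu(0)$ converges. As $|\gamma_\nu(0)|\le2$, this holds for $\varepsilon_\nu=2^{-\nu}$. On the space with orthonormal basis $(e_{\nu p})$, the \emph{ladder} with these data is the system
$$De_{\nu p}=(-\sigma_{\nu p}+i\omega_\nu)e_{\nu p},\qquad B^\circ=\sum_{\nu,p}\sigma_{\nu p}^{1/2}e_{\nu p},\qquad C^\circ e_{\nu p}=\varepsilon_\nu\sigma_{\nu p}^{1/2}.$$
Its semigroup is contractive and exponentially stable.

The Carleson measure criterion \cite[Section 5.3]{TW} says that a scalar control or observation operator for such a diagonal semigroup is admissible if the squared moduli of its coefficients, summed over the eigenvalues in any box $\{-h\le\re s<0,\ |\operatorname{Im}s-\omega|\le h\}$, total $O(h)$. Here each $\nu$ contributes $O(\min\{h,|\omega_\nu|\})$, and at most one $\nu$ with $|\omega_\nu|>2h$ contributes at all. So $B^\circ$ and $C^\circ$ are admissible.

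For $\lambda>0$ we have $|\gamma_\nu(\lambda)|\le2|\omega_\nu|/\lambda$ and $|\gamma_\nu(0)-\gamma_\nu(\lambda)|\le2\lambda/|\omega_\nu|$. Hence, as $\lambda\to\infty$,
$$C^\circ\lambda R(\lambda,D)R(0,D)B^\circ=\sum_\nu\varepsilon_\nu(\gamma_\nu(0)-\gamma_\nu(\lambda))=\sum_{|\omega_\nu|\le\lambda}\varepsilon_\nu\gamma_\nu(0)+o(1).$$
The limit exists, so a ladder may occupy any position in a dissipative chain. By (\ref{diff}), its transfer function is $G^\circ=\sum\varepsilon_\nu\gamma_\nu$. On the closed right half-plane $\re\gamma_\nu\ge0$. Moreover, $\re(1+\zeta)^{-1}\ge1/2$ for $|\zeta|\le1$, $\re\zeta\ge0$, so
\begin{align}\label{peak}
\re\gamma_\nu(z)\ge(P_\nu+1)/2\qquad\mbox{if }\re z\ge0,\ |z-i\omega_\nu|\le2^{-P_\nu}|\omega_\nu|.
\end{align}
When $\varepsilon_\nu=2^{-\nu}$, it follows that $|G^\circ(z)|\ge2^{-\nu-1}(P_\nu+1)$ at these points.

\emph{Step 2: the chain.} The functions $\rho_l(\omega)=1/\|R(i\omega,A_l)\|$ are $1$-Lipschitz and have positive lower bounds. As $L$ is locally bounded, we can find $j<k$ and $\omega_\nu$ such that $|\omega_1|\ge1+\max_l\rho_l(0)$, $|\omega_{\nu+1}|\ge2|\omega_\nu|$ and
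$$L_{jk}(\omega_\nu)\ge\nu2^{n\nu}\varphi(|\omega_\nu|).$$
For $j\le l\le k$, let $D_l$ be the ladder with these $\omega_\nu$, with $\varepsilon_\nu=2^{-\nu}$, and with
$$P^l_\nu=\big\lfloor\log\min\{m_j(\omega_\nu),m_l(\omega_\nu),m_k(\omega_\nu)\}\big\rfloor-1.$$
Each eigenvalue $-\sigma+i\omega_\nu$ of $D_l$ satisfies
$$\sigma\ge2|\omega_\nu|/m_l(\omega_\nu)=\min\{|\omega_\nu|,2\rho_l(\omega_\nu)\}\ge\rho_l(\omega_\nu)/2.$$
Thus these data are permitted in Step 1, and
$$\rho_l(\omega)\le2\sigma+|\omega-\omega_\nu|\le3|i\omega+\sigma-i\omega_\nu|,\qquad\omega\in\mathbb R.$$
So $\widetilde A_l=A_l\oplus D_l$ satisfies (\ref{same}). We let the input and output act on the ladder only. For $l<j$ and $l>k$ we take $\widetilde A_l=A_l$ with zero input and output operators.

Put $P=P^j_\nu=P^k_\nu$, $\sigma=2^{-P}|\omega_\nu|$ and $z=\sigma+i\omega_\nu$. Let $x$ have $k$th component $e_{\nu P}$ and all other components zero. Then $\|\widetilde A_kx_k\|\le2|\omega_\nu|$. As $P\ge P^l_\nu$, (\ref{peak}) applies at $z$ to every interior ladder. By (\ref{res}),
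\begin{align*}
\Gamma(2|\omega_\nu|)\ge\sigma\|R(z,\mathfrak A)x\|
&\ge\sigma\cdot\frac1{2\sigma^{1/2}}\cdot\frac{2^{-\nu}}{2\sigma^{1/2}}\prod_{j<l<k}2^{-\nu-1}(P^l_\nu+1)\\
&\ge2^{-n(\nu+2)}L_{jk}(\omega_\nu)\ge4^{-n}\nu\,\varphi(|\omega_\nu|).
\end{align*}
Hence $\Gamma/\varphi$ is unbounded.
\end{proof}

\medskip
In the next result one generator is prescribed exactly, and not only through its resolvent norm.

\begin{theorem}\label{analytic}
Let $A$ generate an exponentially stable contraction semigroup. The following are equivalent.

(a) The semigroup $e^{At}$ is analytic.

(b) Every dissipative chain with $n=3$ and $A_3=A$ is governed by a $C_0$-semigroup.

(c) Every dissipative chain with $n=3$ and $A_1=A$ is governed by a $C_0$-semigroup.

\noindent If (a) fails, then (b) and (c) already fail for $U=\mathbb C$.
\end{theorem}
\begin{proof}
By Theorem \ref{upper}, (a) implies (b) and (c). Suppose that (a) fails. Call a point $z$ with $\re z>0$ \emph{absorbing} if $\|(\bar z+A)y\|<\frac12\|(z-A)y\|$ for some $y\in D(A)$. For such $y$ we have $2\re z\,\|y\|>\frac12\|(z-A)y\|$. The resolvent is bounded on the right half-plane, so the real parts of absorbing points are bounded away from zero.

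We claim that the disc $|z-i\omega|\le h$, with $h=5/\|R(i\omega,A)\|$, contains an absorbing point. Otherwise $\|(\zeta-A)y\|\ge\frac12|\re\zeta|\|y\|$ for all $\zeta$ in the disc and $y\in D(A)$. Then the disc contains no approximate eigenvalue, hence no boundary point of the spectrum, and so it lies in $\rho(A)$. Apply the maximum principle to $(1+(\zeta-i\omega)^2/h^2)R(\zeta,A)$. The scalar factor, familiar from \cite{Newman}, has modulus $2|\re\zeta|/h$ on the boundary. We get $\|R(i\omega,A)\|\le4/h$, a contradiction.

Since $|\omega|\|R(i\omega,A)\|$ is unbounded, there are thus absorbing points $z_\nu=\sigma_\nu+i\omega_\nu$ with
$$|\omega_{\nu+1}|\ge2|\omega_\nu|,\qquad P_\nu:=\lfloor\log(|\omega_\nu|/\sigma_\nu)\rfloor\ge64^\nu.$$
Normalize the corresponding vectors by $\|(z_\nu-A)y_\nu\|=1$. The form $Q(x,y)=-\langle Ax,y\rangle-\langle x,Ay\rangle$ is nonnegative on $D(A)$, and
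$$2\sigma_\nu Q(y_\nu,y_\nu)=\|(z_\nu-A)y_\nu\|^2-\|(\bar z_\nu+A)y_\nu\|^2\ge3/4.$$
Set $C^\nu x=Q(x,y_\nu)/Q(y_\nu,y_\nu)^{1/2}$. Then $|C^\nu x|^2\le Q(x,x)$, whence $\int_0^\infty|C^\nu e^{At}x|^2dt\le\|x\|^2$. It follows that $\sigma_\nu^{1/2}\|C^\mu R(z_\nu,A)\|\le1$ for all $\mu$. Testing on $(z_\nu-A)y_\nu$ gives $\sigma_\nu^{1/2}\|C^\nu R(z_\nu,A)\|\ge1/2$.

Let $C=\sum\pm8^{-\nu}C^\nu$, which is admissible. By the triangle inequality, we can choose the signs successively so that the $\nu$th partial sum, composed with $\sigma_\nu^{1/2}R(z_\nu,A)$, has norm at least $8^{-\nu}/2$. Then
$$\sigma_\nu^{1/2}\|CR(z_\nu,A)\|\ge8^{-\nu}(1/2-1/7).$$
The ladder with data $\omega_\nu,P_\nu,2^{-\nu}$ has $\sigma_\nu\le2^{-P_\nu}|\omega_\nu|\le2\sigma_\nu$. Therefore
$$|G^\circ(z_\nu)|\ge32^\nu/2,\qquad\sigma_\nu^{1/2}\|R(z_\nu,D)B^\circ\|\ge1/3,\qquad\sigma_\nu^{1/2}\|C^\circ R(z_\nu,D)\|\ge2^{-\nu}/3.$$
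Take two copies of it as subsystems $1$ and $2$, and $(A,C)$ as subsystem $3$. By (\ref{res}), $\sigma_\nu\|R(z_\nu,\mathfrak A)\|\gtrsim2^\nu$. Thus $\mathfrak A$ generates no bounded semigroup and, by Theorem \ref{general}, no $C_0$-semigroup at all. So (b) fails.

For (c), carry out the construction for $A^*$ and put $B_1=C^*$. Take as subsystems $2$ and $3$ the ladder with data $-\omega_\nu,P_\nu,2^{-\nu}$. The same estimates give $\sigma_\nu\|R(\bar z_\nu,\mathfrak A)\|\gtrsim2^\nu$.
\end{proof}

\begin{remark}\rm
For $n=2$, Theorem \ref{general} is the Hilbert space case of \cite[Theorem 2.1]{Mei}. If all $G_l$ are bounded on the right half-plane, then (\ref{goal}) is immediate with $\varphi=1$; this is the case covered by feedback theory \cite{Staffans,Weiss}. A particular chain can therefore be well posed in spite of a triple resonance. Theorem \ref{lower} says that this cannot be deduced from admissibility and the size of the resolvents. We make no claim about Banach spaces, nor about Theorem \ref{upper}(ii) for $\dim U=\infty$.
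\end{remark}

Three examples follow. The first attains the bound of Theorem \ref{general}, the second mixes hyperbolic and parabolic subsystems, and the third shows why contractivity is assumed.

\begin{example}\label{transport}\rm
Consider the damped transport equation
$$w_t(\xi,t)=w_\xi(\xi,t)-w(\xi,t),\quad 0<\xi<2\pi,\qquad w(2\pi,t)=w(0,t)+2\pi u(t).$$
In Fourier coefficients, $X=\ell^2(\mathbb Z)$, $Ae_k=(-1+ik)e_k$ and $B=\sum e_k$. Let $Ce_k=c_k$, where $c_k=\operatorname{sign}(k-4^\nu)$ if $|k-4^\nu|\le2^\nu$ for some $\nu\ge1$, and $c_k=0$ otherwise. Both operators are admissible by Parseval's identity. Since $\sum_{k\ge1}|c_k|/k<\infty$, dominated convergence gives $R(0,A)B\in D(C_\Lambda)$ and $G(s)=\sum c_k/(s+1-ik)$. At $z_\nu=1+4^\nu i$,
$$G(z_\nu)=\sum_{p=1}^{2^\nu}\frac{2ip}{4+p^2}+O\Big(\sum_{\mu\ne\nu}2^\mu4^{-\max\{\mu,\nu\}}\Big)=2i\nu\ln2+O(1).$$
Also $\|R(z_\nu,A)B\|\ge1/2$ and $|CR(z_\nu,A)e_{4^\nu+1}|=5^{-1/2}$. For the chain of $n$ copies of this system, (\ref{res}) gives $\Gamma(4^{\nu+1})\gtrsim\nu^{n-2}$ for large $\nu$. With Theorem \ref{general} and the monotonicity of $\Gamma$, we conclude that
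$$\Gamma(r)\asymp(\log r)^{n-2}\qquad(r\to\infty).$$
Two copies are governed by a $C_0$-semigroup, and three or more are not.
\end{example}

\begin{example}\rm
Form an admissible chain, in any order, from two copies of the system in Example \ref{transport} and any number of subsystems with negative definite self-adjoint generators, such as heat equations. By Theorem \ref{upper}, it is governed by an exponentially stable $C_0$-semigroup. The two copies may be interior, although their transfer function is unbounded on every right half-plane.

Now let $n\ge3$, let $A_1=A_2=A_n$ be the transport generator, and let all other $A_l$ equal $-1$ on $\mathbb C$. Since $m_1(\omega)\ge|\omega|/2$, Theorem \ref{lower} with $\varphi=1$ gives a dissipative chain whose system operator is not a generator. By (\ref{same}), its subsystems $3,\dots,n-1$ are analytic. Deleting either end leaves a chain to which Theorem \ref{upper}(i) applies. Thus, for every $n\ge3$, there is an ill posed chain of length $n$ all of whose shorter subchains are well posed.
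\end{example}

\begin{example}\rm
We construct an admissible chain with $n=3$ and $U=\mathbb C$ such that $e^{A_1t}$ and $e^{A_2t}$ are contractive, $e^{A_3t}$ is analytic, and $\mathfrak A$ is not a generator. So contractivity cannot be dropped from Theorems \ref{upper} and \ref{analytic}.

\emph{The third subsystem.} Let $Z$ be the closure of the finite sums $y=\sum_{\nu\ge1}y_\nu(\xi)e^{i\nu\theta}$ in $L^2((-\pi,\pi)\times(1,2),|\theta|^{1/2}d\theta\,d\xi)$. By Babenko's theorem \cite{Babenko}, the Fourier partial sum operators are uniformly bounded for this weight. Hence $\|y_\nu\|_{L^2(1,2)}\lesssim\|y\|_Z$. Moreover, a multiplier acts on $Z$ with norm controlled by its supremum and its variation in $\nu$, taken uniformly in $\xi$.

Let $\omega_\nu=2^{\nu^2}$. The multipliers $e^{-t\omega_\nu\xi}$ define an exponentially stable $C_0$-semigroup $T$ on $Z$ with $\|tT'(t)\|\lesssim1$. For $t>0$ put
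$$(\Psi y)(t)=\sum_\nu\omega_\nu^{1/2}\int_1^2e^{-t\omega_\nu\xi}y_\nu(\xi)\,d\xi.$$
Summing the lacunary series gives
\begin{align}\label{psi}
|(\Psi y)(t)|+t|(\Psi y)'(t)|\lesssim t^{-1/2}e^{-t}\|y\|_Z.
\end{align}
Let $X_3=\{y\in Z:\Psi y\in L^2(0,\infty)\}$, with $\|y\|^2=\|y\|_Z^2+\|\Psi y\|_{L^2}^2$. This is a Hilbert space. As $\Psi T(t)y=(\Psi y)(t+\cdot)$, $T$ restricts to a $C_0$-semigroup $e^{A_3t}$ on $X_3$. By (\ref{psi}), it is exponentially stable and $\|tA_3e^{A_3t}\|\lesssim1$, so it is analytic. For $y\in D(A_3)$ we have $\Psi y\in H^1(0,\infty)$. The operator $C_3y=(\Psi y)(0)$ is admissible, with output $\Psi y$.

\emph{Test vectors.} The functions $\int_1^2e^{-t\xi}v(\xi)d\xi$, $v\in L^2(1,2)$, are dense in $L^2(0,\infty)$, because a Laplace transform that vanishes on $(1,2)$ is zero. Let $\delta_N=2^{-N^2}$. Approximating $(2\delta_N)^{1/2}e^{(i-\delta_N)t}$, we find such a function $\psi_N$, with density $v_N$, for which
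$$\|\psi_N\|_{L^2}=1,\qquad\int_{|\omega-1|\le\delta_N}|\hat\psi_N(i\omega)|^2d\omega\ge2.$$
Choose an even integer $K_N\ge\|v_N\|^4$ and a block $J_N$ of $K_N$ consecutive integers. Set
$$y^N=K_N^{-1/2}\sum_{\nu\in J_N}v_N(\xi)e^{i\nu\theta},\qquad\Omega_N=\bigcup_{\nu\in J_N}\{|\omega-\omega_\nu|\le\delta_N\omega_\nu\}.$$
Since $\int_{-\pi}^\pi\min\{K,\pi/|\theta|\}^2|\theta|^{1/2}d\theta\lesssim K^{1/2}$, we have $\|y^N\|_Z\lesssim1$. The output $\Psi y^N$ is $K_N^{-1/2}$ times the sum of the dilates $\omega_\nu^{1/2}\psi_N(\omega_\nu t)$. As $J_N$ moves to the right, the ratios of the $\omega_\nu$ tend to infinity. The dilates then become asymptotically orthogonal, and the transform of each becomes negligible on the intervals belonging to the others. So we may place the blocks successively, with $J_N$ to the right of $N$ and of $J_{N-1}$, in such a way that
\begin{align}\label{test}
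\|y^N\|_{X_3}\lesssim1,\qquad\|\widehat{\Psi y^N}\|_{L^2(\Omega_N)}\ge1.
\end{align}

\emph{The other subsystems.} Subsystem $2$ is the ladder on the frequencies $\omega_\nu$, $\nu\in\bigcup J_N$, with $P_\nu=N^2$ and $\varepsilon_\nu=(-1)^\nu/N$ for $\nu\in J_N$. The series $\sum\varepsilon_\nu\gamma_\nu(0)$ converges, because $\gamma_\nu(0)$ is bounded and constant on each block. For $|\omega-\omega_\nu|\le\omega_\nu/2$,
$$|\gamma_\mu(i\omega)|\lesssim\omega_\mu/\omega_\nu\quad(\mu<\nu),\qquad|\gamma_\mu(i\omega)-\gamma_\mu(0)|\lesssim\omega_\nu/\omega_\mu\quad(\mu>\nu).$$
Hence $G_2(i\omega)=\varepsilon_\nu\gamma_\nu(i\omega)+O(1)$ there, and (\ref{peak}) gives $|G_2(i\omega)|\ge N/2-O(1)$ on $\Omega_N$. Subsystem $1$ is the transport equation of Example \ref{transport}, for which $\|R_1(i\omega)B_1\|\ge1/2$ for all $\omega$.

If $\mathfrak A$ were a generator, its semigroup would be exponentially stable by Theorem \ref{general}. Plancherel's theorem and (\ref{res}) would then give $\|G_2\widehat{\Psi y}\|_{L^2(\mathbb R)}\lesssim\|y\|_{X_3}$. For $y=y^N$ and large $N$, this contradicts (\ref{test}).
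\end{example}

\end{document}
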